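\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\pas}{\mathrm{pas}}

\title{Minimax Rates for Off-Policy Evaluation with Expert Annotation of Hidden States under Geometric Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

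\begin{abstract}
Logs of sequential decisions often record the state only in text, which experts can code at a cost. We determine how accurately a policy can be evaluated from $n$ logged stages and $B\le n$ expert labels, optimizing over all adaptive annotation protocols and all estimators. The target is the long-run average reward. The policies are known, act through visible covariates, and have action ratio at most $\kappa$. The hidden Markov state takes at most $m$ values and mixes at geometric rate $\rho$. We assume no bound on state density ratios. Let $\theta=\log\kappa/\log(1/\rho)$, and suppose that $\log n\lesssim m\le Bn^{-\alpha}$ for a fixed $\alpha>0$ and that records have length $\gtrsim\log n$. When bounded rewards are recorded in the log, the minimax mean squared error is, up to logarithmic factors,
\[
\min\Big\{n^{-\frac{2}{2+\theta}},\ \ n^{-\frac1{1+\theta}}B^{-\frac{\theta}{1+\theta}}+n^{-\frac{2}{1+\theta}}\Big\}.
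\]
Labels do not improve the rate below $B=n^{1/(2+\theta)}$. Above that budget, labels and unlabeled data enter multiplicatively. For $\theta>1$, a budget of $n^{1/\theta}$ matches full annotation. The rate is attained with one batch of labels and no fitted value or density-ratio models. We also find the minimax rate when labels are placed independently of the data; it is polynomially worse at intermediate budgets. Finally, we give both rates when rewards must be annotated too.
\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) estimates the value of a new decision rule from data collected under an old one. In healthcare and social services, the actions and many outcomes appear in administrative tables. The condition of the individual, which carries the effect of past actions into the future, is often described only in written notes. An expert can recover this state from the notes, but experts can read only a small part of a large archive.

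\citet{chae2026} recently asked how such a labeling budget should be spent. They derive the variance-minimizing probabilities for annotating trajectory prefixes, and report substantial savings on casenotes from a homelessness outreach program. Their theory has a fixed horizon, bounded density ratios, and a budget that is a fixed fraction of the data. In that regime both uniform and optimized annotation converge at the parametric rate, and the design determines a constant.

This leaves open the questions that decide whether a large annotation project is worthwhile. How many labels are needed before they help at all? Can a vanishing fraction of labels replace full annotation? Can the choice of what to label change the rate of convergence? We answer these questions in a standard model of long-run evaluation, with action overlap and geometric mixing. Two extreme cases of this model have been studied. Write $\theta$ for the product of the log action ratio and the mixing time. If the state is never seen, the minimax mean squared error from $n$ stages is $n^{-2/(2+\theta)}$ \citep{hu2023}. If it is always seen, the rate improves to $n^{-1}+n^{-2/(1+\theta)}$, given sufficiently accurate nuisance estimates \citep{mehrabi2024}.

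Our main result, Theorem~\ref{thm:opt}, gives the minimax rate for the budgets $B$ in between. It is sharp up to logarithmic factors when the bound $m$ on the number of states satisfies $\log n\lesssim m\le Bn^{-\alpha}$ for a fixed $\alpha>0$, and records have length $\gtrsim\log n$. We assume these conditions throughout the introduction. With recorded rewards there are three phases. Below $n^{1/(2+\theta)}$ labels, no protocol improves on the rate obtained by ignoring the expert. Above this threshold the error is
\[
n^{-1/(1+\theta)}B^{-\theta/(1+\theta)}.
\]
In the interior of this phase, that is polynomially smaller than both $1/B$ and the label-free rate. Finally, when $\theta>1$, the error reaches the full-annotation rate at $B=n^{1/\theta}$.

The placement of labels is essential. Theorem~\ref{thm:pas} gives the minimax rate for \emph{passive} annotation, in which labels are placed independently of the data. Passive labels begin to help only at $B=n^{(1+\theta)/(2+\theta)}$. Table~\ref{tab} shows the case $\theta=2$. There, $\sqrt n$ well-placed labels give the rate of labeling everything, and $\sqrt n$ uniformly placed labels give the rate of labeling nothing.

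\begin{table}[t]
\centering
\caption{Minimax mean squared error for $\theta=2$ with recorded rewards, up to logarithmic factors, when $\log n\lesssim m\le Bn^{-\alpha}$.}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
Budget & Optimal annotation & Passive annotation\\
\midrule
$B\le n^{1/4}$ & $n^{-1/2}$ & $n^{-1/2}$\\
$n^{1/4}\le B\le n^{1/2}$ & $n^{-1/3}B^{-2/3}$ & $n^{-1/2}$\\
$n^{1/2}\le B\le n^{3/4}$ & $n^{-2/3}$ & $n^{-1/2}$\\
$n^{3/4}\le B\le n$ & $n^{-2/3}$ & $B^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

Our estimator divides the work by lag. The unlabeled data estimate the effect of the most recent actions by importance sampling. The labels estimate only the small remaining effect of older actions. To do so, we annotate stretches of the log that happen to follow the target policy, give them positive and negative weights, and let these weights cancel whenever two stretches share a state. The main technical step is to show that this cancellation proceeds at the mixing rate, even when the labels are far too few to estimate the transition matrix.

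\section{Problem Setup}\label{sec:setup}

\paragraph{Full-data sequential target.}
The log consists of $n/T$ independent records of $T$ stages each, so it has $n$ stages in total. A single long record, $T=n$, is allowed. Each record is a trajectory of a time-homogeneous Markov decision process (MDP) with an arbitrary initial law. The state $S_t$ takes at most $m$ values and has an always-observed component $S_t'$. Given the past, the action is drawn as $A_t\sim\pi_b(\cdot\mid S_t')$. The pair $(R_t,S_{t+1})$ is then drawn from an unknown law that depends only on $(S_t,A_t)$, and $|R_t|\le1$.

The behavior policy $\pi_b$ and the target policy $\pi_e$ are known, and both act through $S_t'$. Write $P_b$ and $P_e$ for the state transition matrices they induce. Fix $\kappa>1$, $\rho\in(0,1)$ and $c_0\ge1$.

\begin{assumption}[Action overlap]\label{a:overlap}
$\pi_e(a\mid s')\le\kappa\,\pi_b(a\mid s')$ for all $a$ and $s'$.
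\end{assumption}

\begin{assumption}[Geometric mixing]\label{a:mix}
For $P\in\{P_b,P_e\}$, all states $x,y$ and all $t\ge1$, we have $\TV\big(P^t(x,\cdot),P^t(y,\cdot)\big)\le c_0\rho^t$.
\end{assumption}

Let $d_b,d_e$ be the stationary laws, and let $r(s)$ be the mean reward in state $s$ under $\pi_e$. The target and the exponent that governs its difficulty are
\[
\Phi=d_er,\qquad \theta=\frac{\log\kappa}{\log(1/\rho)}.
\]
Thus $\kappa=\rho^{-\theta}$. We do not assume a bound on $d_e/d_b$.

\paragraph{Observed data and annotation.}
The analyst always sees $(S_t',A_t)$ and a text record. The text may have any conditional law given the trajectory, and may include machine predictions. We consider two kinds of label.

\begin{setting}[State annotation]\label{s:state}
Rewards are always observed. A label at stage $t$ reveals $S_t$.
\end{setting}

\begin{setting}[Reward--state annotation]\label{s:joint}
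Rewards are hidden. A label at stage $t$ reveals $(S_t,R_t)$.
\end{setting}

\begin{definition}[Annotation protocols]
A \emph{protocol with budget $B$} requests at most $B$ labels, in any order. Each request may depend on all always-observed data, all earlier labels and independent randomness. A protocol is \emph{passive} if its set of labeled stages is chosen independently of the data.
\end{definition}

Labeling uniformly chosen stages or uniformly chosen records is passive. Define the minimax risk
\[
\mathcal R_{\opt}=\inf_{\text{protocol},\,\hat\Phi}\ \sup\ \E(\hat\Phi-\Phi)^2,
\]
where the supremum is over all policy pairs, MDPs and text laws as above. The procedure is given the policies and $(\kappa,\rho,c_0)$. Define $\mathcal R_{\pas}$ in the same way, with the infimum restricted to passive protocols.

Throughout, $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $(\kappa,\rho,c_0)$ unless stated otherwise. We write
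\[
J_n=\Big\lceil\frac{\log n}{(1+\theta)\log(1/\rho)}\Big\rceil,\qquad\text{so that}\quad\rho^{J_n}\asymp n^{-1/(1+\theta)}.
\]

\section{Related Work}

\paragraph{Optimized annotation.}
Prediction-powered inference uses scarce labels to debias plentiful predictions \citep{angelopoulos2023}, and the labeling probabilities can be optimized \citep{zrnic2024,ma2026}. \citet{chae2026} bring this approach to OPE through the efficient score of \citet{kallus2020}. We take from them the question and the observation model, in which policies act through a visible state and experts reveal a hidden one. Their estimand is a finite-horizon value, whereas ours is a long-run average. Their reward--state annotation corresponds to our Setting~\ref{s:joint}. \citet{xiang2026} study a different kind of label, namely annotations of counterfactual outcomes.

\paragraph{Off-policy evaluation under mixing.}
The closest results are those of \citet{hu2023} for hidden states and \citet{mehrabi2024} for observed states. We use the partial-history importance sampling estimator of \citet{hu2023} as one part of our estimator. Our lower bound uses a resetting chain of the kind that they introduced, and adds an analysis of adaptively chosen labels. Other work on partial observability uses coverage or revealing conditions in place of mixing \citep{zhang2025,jajoo2026}. \citet{lee2023} study online learning when all hidden states are revealed after each episode.

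\paragraph{Weighting and telescoping estimators.}
Several ingredients of our estimator are known. Selecting on-policy data by rejection sampling goes back to \citet{li2011}; see also \citet{mandel2016}. Averaging importance weights within states is marginalized importance sampling \citep{liu2018,xie2019}. \citet{thomas2016} combine importance sampling at short horizons with a model at long ones. Writing a stationary mean as a sum of differences between lagged chains is the approach of \citet{glynn2014}. Cancellation of signed particles is used in quantum Monte Carlo \citep{booth2009}. What we add is a contraction estimate for averaged signed weights, Proposition~\ref{p:decay}, and a division of the budget that matches the lower bound.

\section{Method}\label{sec:method}

We describe the annotation design and the estimator, and then bound their error. All proofs are in the Appendix. In this section $n$ is sufficiently large, $T\ge C\log n$, $m\ge J_n+1$ and $Cm\log n\le B\le n$.

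Let $\Phi_j=d_bP_e^jr$ be the mean reward $j$ stages after switching from $\pi_b$ to $\pi_e$. Assumption~\ref{a:mix} gives $|\Phi_j-\Phi|\le2c_0\rho^j$. For cutoffs $0\le k\le J\le J_n$ we write
\[
\Phi=\Phi_k+(\Phi_J-\Phi_k)+O(\rho^J),
\]
and estimate the \emph{head} $\Phi_k$ and the \emph{tail} $\Phi_J-\Phi_k$ separately.

\subsection{Selecting stages to annotate}

Let $\ell_0=\lceil\log(c_0n^4)/\log(1/\rho)\rceil$ and $\ell=\ell_0+J_n+1\asymp\log n$. Cut each record into slots of $\ell$ stages and discard the first $\ell_0$ stages of each slot. What remains of a slot is a \emph{window}, with positions $-1,0,\dots,J_n-1$. There are at least $n/(2\ell)$ windows. Form four disjoint pools of $n_0=\lfloor n/(8\ell)\rfloor\ge n/(16\ell)$ windows, called the head, pilot, plus and minus pools.

At position $i$ let $\omega_i=\pi_e(A_i\mid S_i')/\pi_b(A_i\mid S_i')\in[0,\kappa]$. Using an independent coin, \emph{accept} the position with probability $\omega_i/\kappa$. Fix a selection depth $K\le J_n$ and put
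\[
N=2\lfloor B/(32\kappa\ell)\rfloor\asymp B/\log n .
\]
We select the first $N/2$ windows of the plus pool in which positions $-1,\dots,K-1$ are all accepted. We also select the first $N/2$ windows of the minus pool in which positions $0,\dots,K-1$ are all accepted. We then annotate positions $0,\dots,J-1$ of these $N$ windows. If either pool has too few eligible windows, we output zero.

Call the following the \emph{reference law}. The head, pilot and selected windows are independent, and each starts from $d_b$ at position $-1$. Actions follow $\pi_e$ at the positions that were required to be accepted, and follow $\pi_b$ elsewhere.

\begin{lemma}[Reduction to independent windows]\label{l:ref}
Suppose that the plus and minus pools each contain at least $\kappa^{K+1}N$ windows. Consider a $[-1,1]$-valued estimator based on the head, pilot and selected windows. Its mean squared error exceeds that under the reference law by at most $4n^{-3}+8e^{-N/8}$.
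\end{lemma}

Under the reference law, the state at position $0$ has law $d_bP_e$ in a plus window and $d_b$ in a minus window. From position $0$ onward, all selected windows have the same dynamics.

\subsection{Estimation with signed weights}

The head estimate $\hat\Phi_k$ is the average of $\omega_{-1}\cdots\omega_{k-1}R_{k-1}$ over $n_1$ head windows. Under the reference law it has mean $\Phi_k$ and variance at most $\kappa^{k+1}/n_1$. In Setting~\ref{s:state} we use $n_1=n_0$. In Setting~\ref{s:joint} we use $k=0$ and $n_1=N$, at a cost of $N$ more labels.

For the tail, index the selected windows by $p=1,\dots,N$, and let $\mathbf S_i=(S_{p,i})_{p\le N}$. For a vector of states $\mathbf x$, let $\Pi_{\mathbf x}$ average weights within states:
\[
(\Pi_{\mathbf x}w)_p=\frac{\sum_qw_q\one\{x_q=x_p\}}{\sum_q\one\{x_q=x_p\}}.
\]
Put $\tilde\omega_{p,i}=1$ for $i<K$, and $\tilde\omega_{p,i}=\omega_{p,i}$ for $i\ge K$. Let $\sigma_p$ be $2$ on plus windows and $-2$ on minus windows. With products of vectors taken coordinatewise, define
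\begin{equation}\label{e:weights}
w_0=\Pi_{\mathbf S_0}\sigma,\qquad w_{i+1}=\Pi_{\mathbf S_{i+1}}(w_i\tilde\omega_i).
\end{equation}
The tail estimate is
\begin{equation}\label{e:tail}
\hat D=\sum_{j=k}^{J-1}\frac1N\sum_{p=1}^Nw_{p,j}\,\tilde\omega_{p,j}\,(R_{p,j}-\hat c),
\end{equation}
where $\hat c\in[-1,1]$ is computed from the pilot pool. The choice $\hat c=0$ suffices except in one case of passive annotation. The final estimate $\hat\Phi$ is $\hat\Phi_k+\hat D$, clipped to $[-1,1]$.

Write $\|w\|^2=N^{-1}\sum_pw_p^2$ and $\bar w=N^{-1}\sum_pw_p$. Let $u_i=\E\|w_i\|^2$ and $e^2=\E(\hat c-\Phi)^2$.

\begin{proposition}[Unbiased estimation and variance]\label{p:var}
Under the reference law, $\E\hat D=\Phi_J-\Phi_k$ and
\[
\Var(\hat D)\lesssim\frac1N\Big[\rho^{2k}+\sum_{i=0}^{J-1}u_i\big(\rho^{2(k-i)_+}+J^2e^2\one\{i\ge K\}\big)\Big].
\]
\end{proposition}

Without averaging, $u_i$ could be of order $\kappa^{(i-K)_+}$. Averaging gains a factor $\rho^i$. To state this, let $\tau\ge1$ be the largest integer with $m(\kappa/\rho^2)^\tau\le N$, and put
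\[
a_i=\rho^i\kappa^{(i-K)_+},\qquad\eta=J_n\kappa^{\tau+1}/N,\qquad G=4(16c_0+2\kappa)^{3\lceil J_n/\tau\rceil}.
\]
Since $\kappa^\tau\le N/m$ and $J_n\le m$, we have $\eta\le\kappa$. These quantities appear only in the analysis.

\begin{proposition}[Decay of signed weights]\label{p:decay}
Under the reference law, $u_i\le G\,(a_i+\eta\rho^K)$ for $0\le i<J$.
\end{proposition}

If $m\le Bn^{-\alpha}$ for a fixed $\alpha>0$, then $\tau$ is of order $\log n$ and $G$ is bounded. The number of states then affects only the constant.

\subsection{Feasible one-batch annotation}

For $k\le K$, the leading variance terms are $\kappa^k/n$ from the head and $\rho^k/B$ from the tail. They balance at $\rho^k\asymp(B/n)^{1/(1+\theta)}$, which gives the multiplicative rate. Algorithm~\ref{alg} collects the choices. It requests all labels in one batch, does not use the value of $m$, and spends at most $N(J+1)\le B$ labels.

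\begin{algorithm}[ht]
\caption{One-batch annotation with signed weights}\label{alg}
\begin{algorithmic}[1]
\State Set $J=J_n$, $K=\min\{J_n,\lfloor\log_\kappa(n/B)\rfloor\}$ and $\hat c=0$.
\State Set $k=\big\lfloor\log(n/B)/\{(1+\theta)\log(1/\rho)\}\big\rfloor$ in Setting~\ref{s:state}, and $k=0$ in Setting~\ref{s:joint}.
\State Select $N/2$ plus windows and $N/2$ minus windows at depth $K$, and annotate them.
\State Compute the weights \eqref{e:weights}, the tail estimate \eqref{e:tail} and the head estimate $\hat\Phi_k$.
\State \Return $\hat\Phi_k+\hat D$, clipped to $[-1,1]$.
\end{algorithmic}
\end{algorithm}

In Setting~\ref{s:state} we also use the \emph{label-free estimator} of \citet{hu2023}. This is the clipped head estimate with $\rho^k\asymp n^{-1/(2+\theta)}$. For every $m$, its mean squared error is
\begin{equation}\label{e:free}
\lesssim\kappa^k/n_0+\rho^{2k}+n^{-3}\lesssim n^{-2/(2+\theta)}\log n .
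\end{equation}

\section{Analysis}

In this section we assume
\begin{equation}\label{e:range}
n\ge C,\qquad T\ge C\log n,\qquad m\ge J_n+1,\qquad1\le B\le n .
\end{equation}
When $B\ge Cm\log n$, define
\[
\Gamma=(\log n)^4\exp\Big\{\frac{C\log n}{\log\big(B/(m\log n)\big)}\Big\}.
\]
If $m\le Bn^{-\alpha}$ for a fixed $\alpha>0$, then $\Gamma=O(\log^4n)$, with a constant that also depends on $\alpha$. If only $B/(m\log n)\to\infty$, then $\Gamma=n^{o(1)}$.

\subsection{The minimax rate over all protocols}

\begin{theorem}[Optimal annotation]\label{thm:opt}
Suppose that Assumptions~\ref{a:overlap} and~\ref{a:mix} and condition \eqref{e:range} hold. Let
\[
\psi_{\opt}=
\begin{cases}
\min\big\{n^{-\frac2{2+\theta}},\ n^{-\frac1{1+\theta}}B^{-\frac\theta{1+\theta}}+n^{-\frac2{1+\theta}}\big\}&\text{in Setting~\ref{s:state}},\\[2pt]
B^{-1}+n^{-\frac2{1+\theta}}&\text{in Setting~\ref{s:joint}}.
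\end{cases}
\]
Then $\mathcal R_{\opt}\gtrsim\psi_{\opt}/\log^2n$. If also $B\ge Cm\log n$, then $\mathcal R_{\opt}\lesssim\Gamma\,\psi_{\opt}$.
\end{theorem}

The upper bound is attained by the label-free estimator in Setting~\ref{s:state} with $B\le n^{1/(2+\theta)}$, and by Algorithm~\ref{alg} otherwise. Reacting to earlier labels can therefore improve the worst-case error by at most a factor of order $\Gamma\log^2n$.

\subsection{The minimax rate of passive annotation}

\begin{theorem}[Passive annotation]\label{thm:pas}
Suppose that Assumptions~\ref{a:overlap} and~\ref{a:mix} and condition \eqref{e:range} hold. Let
\[
\psi_{\pas}=
\begin{cases}
\min\big\{n^{-\frac2{2+\theta}},\ n^{-(1-\theta)}B^{-\theta}\big\}&\text{in Setting~\ref{s:state} with }\theta<1,\\[2pt]
\min\big\{n^{-\frac2{2+\theta}},\ B^{-\frac2{1+\theta}}\big\}&\text{in Setting~\ref{s:state} with }\theta\ge1,\\[2pt]
B^{-1}+B^{-\frac2{1+\theta}}&\text{in Setting~\ref{s:joint}}.
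\end{cases}
\]
Then $\mathcal R_{\pas}\gtrsim\psi_{\pas}/\log^3n$. If also $B\ge Cm\log n$, then $\mathcal R_{\pas}\lesssim\Gamma\,\psi_{\pas}$.
\end{theorem}

Suppose that $\theta>1$ and $m\le Bn^{-\alpha}$, and ignore logarithmic factors. The two theorems then give the budget needed for the full-annotation rate $n^{-2/(1+\theta)}$. It is $n^{1/\theta}$ for optimal state annotation and $n^{2/(1+\theta)}$ for optimal reward--state annotation. Passive annotation needs $n$ labels in both settings.

\begin{remark}[Prefix annotation]
The forward-monotone protocols of \citet{chae2026} label a prefix of each record. On a single long record, such a protocol with at most $B$ labels sees only the first $B$ stages, so the passive lower bound applies to it. On records of polylogarithmic length, one can instead annotate in full each record in which Algorithm~\ref{alg} requests a label. That design is forward monotone and increases the number of labels by at most the factor $T$.
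\end{remark}

\subsection{Machine predictions and large state spaces}

Our estimator ignores the text. In the worst case this loses little, even if a language model recovers the state with high accuracy on the logged data.

\begin{proposition}[Accurate predictions]\label{p:llm}
Fix $\delta\in(0,1)$. Restrict the model to texts that include a prediction $\hat S_t$ with $P_{\pi_b}(\hat S_t\ne S_t)\le\delta$ for every $t$. The lower bounds of Theorems~\ref{thm:opt} and~\ref{thm:pas} still hold, with constants that also depend on $\delta$.
\end{proposition}

The reason is that the prediction errors may fall on the rare stretches where the log follows the target policy. Finally, some restriction on the number of states is necessary for labels to help.

\begin{proposition}[Large state spaces]\label{p:large}
In Setting~\ref{s:state}, under \eqref{e:range}, if $m\ge4B^2(J_n+1)$ then $\mathcal R_{\opt}\gtrsim n^{-2/(2+\theta)}/\log^2n$.
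\end{proposition}

\section{Conclusion}

Under action overlap and geometric mixing, the annotation design determines the rate of off-policy evaluation. Over a wide range of state-space sizes, one batch of labels placed on stretches that follow the target policy is optimal up to logarithmic factors.

\paragraph{Limitations.}
We have not determined the logarithmic factors, and our constants are large. The rate remains open for $m$ between about $B$ and $B^2$. Our lower bounds need order $\log n$ states, and faster rates may be possible with fewer. We assume exact labels, an annotated state that is Markov, a known behavior policy and known mixing bounds. The guarantees are worst-case over the text, so informative text may help considerably on a particular dataset. We report no experiments.

\appendix

\section{Proofs of method}

\subsection{Proof of Lemma~\ref{l:ref}}

\begin{proof}
Given all earlier windows, the first state of a window is within $c_0\rho^{\ell_0}\le n^{-4}$ of $d_b$ in total variation. There are at most $n$ windows. By successive coupling, their joint law is within $n^{-3}$ of the law of independent stationary windows. The loss is at most $4$, so this replacement costs at most $4n^{-3}$.

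Given the past and the current state, a position is accepted and has action $a$ with probability $\pi_e(a\mid S')/\kappa$. Acceptance therefore has probability $1/\kappa$ whatever the past. Conditioning on acceptance at a set of positions replaces $\pi_b$ by $\pi_e$ at those positions and changes no other factor of the path probability.

The number of eligible windows in each of the two pools is binomial with mean at least $N$. By Chernoff's bound it is below $N/2$ with probability at most $e^{-N/8}$. Conditional on the eligibility indicators, when both pools have enough eligible windows, the windows used have the reference law.
\end{proof}

\subsection{Proof of Proposition~\ref{p:var}}

\begin{proof}
Condition on $\hat c$, which is independent of the selected windows. Define $g_J=0$ and $g_i=\one\{i\ge k\}(r-\hat c)+P_eg_{i+1}$. Let
\[
Y_i=\sum_{j=k}^{i-1}\frac1N\sum_pw_{p,j}\tilde\omega_{p,j}(R_{p,j}-\hat c)+\frac1N\sum_pw_{p,i}\,g_i(S_{p,i}),
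\]
so that $Y_J=\hat D$. Averaging within states preserves sums against functions of the state:
\[
\sum_p(\Pi_{\mathbf x}w)_p\,g(x_p)=\sum_pw_p\,g(x_p).
\]
Hence $Y_0=N^{-1}\sum_p\sigma_pg_0(S_{p,0})$, and
\[
\E Y_0=(d_bP_e-d_b)\sum_{j=k}^{J-1}P_e^j(r-\hat c)=\Phi_J-\Phi_k .
\]
The same identity gives
\[
Y_{i+1}-Y_i=\frac1N\sum_pw_{p,i}\Big[\tilde\omega_{p,i}\big\{\one\{i\ge k\}(R_{p,i}-\hat c)+g_{i+1}(S_{p,i+1})\big\}-g_i(S_{p,i})\Big].
\]
Given the histories up to $\mathbf S_i$, the brackets are independent and have mean zero. Thus $(Y_i)$ is a martingale and $\hat D$ is conditionally unbiased.

By Assumption~\ref{a:mix}, $\|P_e^l(r-\Phi)\|_\infty\le2c_0\rho^l$. Therefore $g_i=h_i+\gamma_i$, where $\|h_i\|_\infty\lesssim\rho^{(k-i)_+}$ and $\gamma_i$ is a constant with $|\gamma_i|\le J|\hat c-\Phi|$. In particular $\Var(Y_0)\lesssim\rho^{2k}/N$.

For $i<K$ we have $\tilde\omega_{p,i}=1$, so constants do not contribute and each bracket has conditional variance $\lesssim\rho^{2(k-i)_+}$. For $i\ge K$ we have $\tilde\omega_{p,i}\le\kappa$, and the conditional variance is $\lesssim\rho^{2(k-i)_+}+J^2(\hat c-\Phi)^2$. Sum the variances of the increments and average over $\hat c$.
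\end{proof}

\subsection{Proof of Proposition~\ref{p:decay}}

We first bound the effect of a single averaging after several transitions. We then show that averaging at the intermediate positions can only help.

\begin{lemma}[One averaging]\label{l:block}
Let $(X_p,W_p)$, $p=1,\dots,N$, be independent, with $X_p$ in a common set of at most $m$ states and $0\le W_p\le\Lambda$. Suppose that $Q_p(s)=\E[W_p\one\{X_p=s\}]$ are probability vectors with $\TV(Q_p,Q_q)\le\varepsilon$ for all $p,q$. If $N\ge m\Lambda/\varepsilon^2$, then for every fixed $w\in\mathbb R^N$,
\[
\E\|\Pi_{\mathbf X}(wW)\|^2\le16\Lambda\varepsilon\|w\|^2+2\Lambda\bar w^2 .
\]
\end{lemma}

\begin{proof}
Put $V=\sum_pw_p^2$, $N_s=\sum_p\one\{X_p=s\}$ and $Z_s=\sum_pw_pW_p\one\{X_p=s\}$. Then $N\|\Pi_{\mathbf X}(wW)\|^2=\sum_sZ_s^2/N_s$, with $0/0=0$. By Cauchy--Schwarz,
\begin{equation}\label{e:cs}
Z_s^2/N_s\le\sum_pw_p^2W_p^2\one\{X_p=s\}.
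\end{equation}
We also have $\E[W_p^2\one\{X_p=s\}]\le\Lambda Q_p(s)$.

Let $\bar Q=N^{-1}\sum_pQ_p$, so that $\TV(Q_p,\bar Q)\le\varepsilon$. Let $\mu_s=N\bar Q(s)/\Lambda$, so that $\E N_s\ge\mu_s$. Call $s$ \emph{rare} if $\bar Q(s)<\varepsilon/m$, and \emph{common} otherwise. A common state has $\mu_s\ge1/\varepsilon$. We split $\sum_sZ_s^2/N_s$ into three parts.

\emph{(i) Rare states.} The rare set has $\bar Q$-mass at most $\varepsilon$, and hence $Q_p$-mass at most $2\varepsilon$ for every $p$. By \eqref{e:cs}, its expected contribution is at most $2\Lambda\varepsilon V$.

\emph{(ii) Common states with $N_s<\mu_s/2$.} On $\{X_p=s\}$ we have $N_s=M$, where $M=1+\sum_{q\ne p}\one\{X_q=s\}$ is independent of $(X_p,W_p)$. Also $\E M\ge\mu_s$ and $\Var(M)\le\E M$. Chebyshev's inequality gives $P(M<\mu_s/2)\le4/\mu_s\le4\varepsilon$. By \eqref{e:cs}, the expected contribution is at most $4\Lambda\varepsilon V$.

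\emph{(iii) Common states with $N_s\ge\mu_s/2$.} The expected contribution is at most
\[
\sum_{s\text{ common}}\frac{2\Var(Z_s)+2(\E Z_s)^2}{\mu_s}.
\]
Since $\Var(Z_s)\le\Lambda\sum_pw_p^2Q_p(s)$, the variances contribute at most $2\Lambda\varepsilon V$. For the means, write $\E Z_s=N\bar w\bar Q(s)+f(s)$, where $f=\sum_pw_p(Q_p-\bar Q)$ sums to zero. Since $\sum_p|Q_p(s)-\bar Q(s)|\le2N\bar Q(s)$, Cauchy--Schwarz gives
\[
f(s)^2\le2N\bar Q(s)\sum_pw_p^2|Q_p(s)-\bar Q(s)| .
\]
Summing over the states with $\bar Q(s)>0$, we obtain $\sum_sf(s)^2/\bar Q(s)\le4N\varepsilon V$. Therefore
\[
\sum_s\frac{2(\E Z_s)^2}{\mu_s}=\frac{2\Lambda}N\Big(N^2\bar w^2+\sum_s\frac{f(s)^2}{\bar Q(s)}\Big)\le2\Lambda N\bar w^2+8\Lambda\varepsilon V .
\]
Add the contributions and divide by $N$.
\end{proof}

\begin{lemma}[Intermediate averaging]\label{l:jensen}
Under the reference law, for $0\le i<j<J$,
\[
\E\|w_j\|^2\le\E\|\Pi_{\mathbf S_j}(w_i\tilde\omega_i\cdots\tilde\omega_{j-1})\|^2 .
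\]
\end{lemma}

\begin{proof}
For $i\le l\le j$ and fixed $w$, let
\[
F_l(\mathbf x,w)=\E\big[\|\Pi_{\mathbf S_j}(w\,\tilde\omega_l\cdots\tilde\omega_{j-1})\|^2\mid\mathbf S_l=\mathbf x\big].
\]
This function is convex in $w$. The windows evolve independently with the same dynamics, so $F_l$ is unchanged when the coordinates of $\mathbf x$ and $w$ are permuted together. The vector $\Pi_{\mathbf x}w$ is the average of the rearrangements of $w$ over all permutations that fix $\mathbf x$. Hence $F_l(\mathbf x,\Pi_{\mathbf x}w)\le F_l(\mathbf x,w)$. By this inequality and the Markov property,
\[
\E F_{l+1}(\mathbf S_{l+1},w_{l+1})\le\E F_{l+1}(\mathbf S_{l+1},w_l\tilde\omega_l)=\E F_l(\mathbf S_l,w_l).
\]
Iterate, and note that $F_j(\mathbf S_j,w_j)=\|w_j\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:decay}]
Let $1\le s\le\tau$ with $i+s<J$, and condition on the histories up to $\mathbf S_i$. Apply Lemma~\ref{l:block} with $X_p=S_{p,i+s}$ and $W_p=\tilde\omega_{p,i}\cdots\tilde\omega_{p,i+s-1}$. Here $Q_p=P_e^s(S_{p,i},\cdot)$, so we may take $\varepsilon=c_0\rho^s$. We take $\Lambda=1$ if $i+s\le K$, and $\Lambda=\kappa^s$ if $i\ge K$. The definition of $\tau$ ensures $N\ge m\Lambda/\varepsilon^2$.

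Averaging preserves $\bar w$, so $\bar w_i=0$ for $i\le K$. For $i\ge K$ we have $\bar w_{i+1}-\bar w_i=N^{-1}\sum_pw_{p,i}(\omega_{p,i}-1)$. This is a martingale increment with second moment at most $\kappa u_i/N$. With $U_i=\max_{K\le l\le i}u_l$, it follows that $\E\bar w_i^2\le\kappa J_nU_i/N$. Lemmas~\ref{l:block} and~\ref{l:jensen} now give
\begin{align}
u_{i+s}&\le16c_0\rho^su_i&&(i+s\le K),\label{e:r1}\\
u_{i+s}&\le16c_0(\kappa\rho)^su_i+2\eta U_i&&(i\ge K).\label{e:r2}
\end{align}

Put $q=\lceil J_n/\tau\rceil$ and $H=(16c_0+2\kappa)^q$, so that $G=4H^3$. Any interval of positions splits into at most $q$ blocks of length at most $\tau$. Since $u_0\le4$, inequality \eqref{e:r1} gives $u_i\le4H\rho^i$ for $i\le K$. Since $\eta\le\kappa$, inequality \eqref{e:r2} gives
\[
U_i\le H\max\{1,\kappa\rho\}^{i-K}u_K\qquad(i\ge K).
\]
This proves the claim when $\kappa\rho\ge1$.

When $\kappa\rho<1$, substitute $U_i\le Hu_K$ in \eqref{e:r2} and iterate. Using $2\sum_{l<q}(16c_0)^l\le H$, we obtain
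\[
u_i\le H(\kappa\rho)^{i-K}u_K+\eta H^2u_K\le4H^3(a_i+\eta\rho^K).\qedhere
\]
\end{proof}

\section{Proofs of minimax results}

\subsection{Upper bounds in Theorems~\ref{thm:opt} and~\ref{thm:pas}}

\begin{proof}
For $i\le k$ we have $a_i\rho^{2(k-i)}\le a_k$. Whenever the pool sizes satisfy Lemma~\ref{l:ref}, Propositions~\ref{p:var} and~\ref{p:decay} therefore give
\[
\E(\hat\Phi-\Phi)^2\lesssim\frac{\kappa^k}{n_1}+\rho^{2J}+\frac{GJ_n^3}N\Big(\max_{k\le i\le J}a_i+\eta\rho^K+e^2\max_{K\le i\le J}a_i\Big)+n^{-3}+e^{-N/8}.
\]
The condition $B\ge Cm\log n$ gives $\tau\gtrsim\log\big(B/(m\log n)\big)$, so $GJ_n^3/N\lesssim\Gamma/B$. Also $n^{-3}+e^{-N/8}\lesssim N^{-2}\lesssim\Gamma/B^2$. Hence
\begin{equation}\label{e:risk}
\E(\hat\Phi-\Phi)^2\lesssim\frac{\kappa^k}{n_1}+\rho^{2J}+\frac\Gamma B\Big(\max_{k\le i\le J}a_i+\eta\rho^K+e^2\max_{K\le i\le J}a_i+\frac1B\Big).
\end{equation}

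\textbf{Optimal annotation.} Use the parameters of Algorithm~\ref{alg}. The pools are large enough, since $n_0\kappa^{-K-1}\ge B/(16\kappa\ell)\ge N$. We have $k\le K\le J$, $e^2\le1$, $\eta\rho^K\le\kappa\rho^k$ and $\rho^{2J}\asymp n^{-2/(1+\theta)}$.

If $\theta<1$, the sequence $a_i$ decreases, so its maximum over $[k,J]$ is $\rho^k$. If $\theta\ge1$, then for $k\le i\le J$,
\[
a_i\le\rho^i+\kappa\frac Bn(\kappa\rho)^i\lesssim\rho^k+Bn^{-2/(1+\theta)}.
\]
In both cases \eqref{e:risk} becomes
\[
\E(\hat\Phi-\Phi)^2\lesssim\frac{\kappa^k}{n_1}+\Gamma\Big(\frac{\rho^k}B+n^{-2/(1+\theta)}+\frac1{B^2}\Big).
\]
In Setting~\ref{s:joint}, where $k=0$ and $n_1=N$, this is $\lesssim\Gamma\psi_{\opt}$.

In Setting~\ref{s:state} we have $\rho^k\asymp(B/n)^{1/(1+\theta)}$ and $n_1\asymp n/\log n$, and
\[
\frac{\kappa^k}n\asymp\frac{\rho^k}B\asymp n^{-1/(1+\theta)}B^{-\theta/(1+\theta)}.
\]
If $B\ge n^{1/(2+\theta)}$, the last quantity lies between $B^{-2}$ and $n^{-2/(2+\theta)}$, and the bound is $\lesssim\Gamma\psi_{\opt}$. If $B\le n^{1/(2+\theta)}$, then $\psi_{\opt}=n^{-2/(2+\theta)}$ and \eqref{e:free} applies.

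\textbf{Passive annotation.} Take $K=0$, so that $a_i=(\kappa\rho)^i$. Reduce the plus and minus pools to $\lceil\kappa N\rceil\le n_0$ windows each. Label all their stages, together with the $N$ head windows in Setting~\ref{s:joint}. This is a fixed set of at most $5\kappa N\ell\le B$ stages, and the pools satisfy Lemma~\ref{l:ref}. The selection of windows is carried out after labeling.

First take $k=0$, $\hat c=0$ and $J\le J_n$ with $\rho^J\asymp B^{-1/(1+\theta)}$. Then $\max_{i\le J}a_i\lesssim1+B^{(\theta-1)/(1+\theta)}$, and \eqref{e:risk} is $\lesssim\Gamma(B^{-1}+B^{-2/(1+\theta)})$. This settles Setting~\ref{s:joint}. Together with \eqref{e:free}, it also settles Setting~\ref{s:state} with $\theta\ge1$.

It remains to treat Setting~\ref{s:state} with $\theta<1$. If $B\le n^{(1+\theta)/(2+\theta)}$, then $\psi_{\pas}=n^{-2/(2+\theta)}$ and \eqref{e:free} applies. Otherwise $B/n\ge n^{-1/(2+\theta)}$. Take $J=J_n$ and $k\le J$ with $\rho^k\asymp B/n$, and let $\hat c$ be the label-free estimator on the pilot pool. By \eqref{e:free}, $e^2\lesssim B/n$.

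The definition of $\tau$ gives $\kappa^\tau\le N^{\theta/(2+\theta)}$, and hence
\[
\eta\le\kappa J_nN^{-2/(2+\theta)}\lesssim(\log n)^2\,n^{-2(1+\theta)/(2+\theta)^2}\lesssim n^{-1/(2+\theta)}\le B/n .
\]
Also $1/B\le B/n$, and $a_i$ decreases from $a_0=1$. The parenthesis in \eqref{e:risk} is therefore $\lesssim a_k\asymp(B/n)^{1-\theta}$. Finally, $\kappa^k/n\asymp n^{\theta-1}B^{-\theta}$ and $\rho^{2J}\le1/n\le n^{\theta-1}B^{-\theta}$. The risk is thus $\lesssim\Gamma n^{\theta-1}B^{-\theta}=\Gamma\psi_{\pas}$.
\end{proof}

\subsection{Lower bounds in Theorems~\ref{thm:opt} and~\ref{thm:pas}, and Proposition~\ref{p:llm}}\label{app:lower}

\begin{proof}
\textbf{Two models.} Fix $1\le k\le J_n$. The states are $\{0,\dots,k\}$, the component $S'$ is constant, and the actions are $\{0,1\}$. Let $\pi_b(1)=1/\kappa$ and $\pi_e(1)=1$. Every record starts in state $0$. With independent coins $\xi_t\sim\mathrm{Bernoulli}(\rho)$, set
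\[
S_{t+1}=A_t\,\xi_t\,\min\{S_t+1,k\}.
\]
Under either policy, every state moves to $0$ with probability at least $1-\rho$. Both assumptions therefore hold, and $d_e(k)=\rho^k$.

Given the states, actions and coins, the rewards are independent signs. Under $\mathbb P_0$ they have mean zero. Under $\mathbb P_1$, the reward $R_t$ has mean $\Delta\one\{S_t=k\}$, where
\[
\Delta=\frac h{2L},\qquad L=\lceil\log_\kappa(8n)\rceil,
\]
and $h\in(0,1]$ is chosen below. The two values of $\Phi$ differ by $\Delta\rho^k$.

\textbf{Runs.} Cut each record after every stage with $A_t=0$, and call the pieces \emph{runs}. Each run starts in state $0$, and the runs are independent given the actions. A run is \emph{long} if it has at least $k+1$ stages. Only long runs can visit state $k$. Their number $M$ satisfies $\E M\le n\kappa^{-k}$. The event $\mathcal E$ that every run has at most $L$ stages has probability at least $1-n\kappa^{-L}\ge7/8$.

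For the theorems, let $a=0$ and leave the text blank. For Proposition~\ref{p:llm}, let $a=\lceil\log_\kappa(1/\delta)\rceil$. In that case set $\hat S_t=S_t$ on the first $a$ stages of each run, and $\hat S_t=0$ afterwards. An error requires the preceding $a$ actions to equal $1$, so it has probability at most $\kappa^{-a}\le\delta$. In the rest of the proof, constants may depend on $a$.

We give the analyst additional information. First, we reveal $\mathcal G$, which consists of the actions, the first $a$ coins of every run, and the random seed of the procedure. Its law is the same in both models, and it determines the text. Second, a label anywhere in a run \emph{opens} the run, which reveals all its states and rewards. Let $M'$ be the number of long runs that are opened. Then $\E_0M'\le b$, where
\[
b=\min\{B,n\kappa^{-k}\}\ \text{ for any protocol},\qquad b=B(k+1)\kappa^{-k}\ \text{ for a passive protocol}.
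\]
For the second bound, a stage in a long run belongs to a stretch of $k+1$ stages whose first $k$ actions equal $1$. A fixed stage lies in at most $k+1$ stretches of that length.

\textbf{Information in one run.} Condition on a value of $\mathcal G$ in $\mathcal E$, and fix a long run. Let $D$ be its number of visits to $k$. A visit requires the preceding $k$ coins to equal $1$, and at most $a$ of these have been revealed. So each stage is a visit with probability at most $p=\min\{1,\rho^{k-a}\}$. Hence
\[
\E_0(D/L)^2\le\E_0(D/L)\le p .
\]
The likelihood ratio of the run is $\mathcal L=\prod_{t:S_t=k}(1+\Delta R_t)$. Since $\Delta D\le1/2$, we have $\mathcal L\ge1/2$ and $|\mathcal L-1|\le2\Delta D=hD/L$.

Let $\mathbf R$ be the rewards of the run. Their likelihood ratio is $Z=\E_0[\mathcal L\mid\mathbf R]\ge1/2$. Under $\mathbb P_0$ the states are independent of $\mathbf R$, so $|Z-1|\le hp$. We now use $0\le z-1-\log z\le(z-1)^2$ for $z\ge1/2$. The Kullback--Leibler divergence of the rewards is
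\begin{equation}\label{e:kl1}
\E_0[-\log Z]=\E_0[Z-1-\log Z]\le h^2p^2 .
\end{equation}
For \emph{every} value of $\mathbf R$, the conditional divergence of the states is
\begin{equation}\label{e:kl2}
\log Z-\E_0[\log\mathcal L\mid\mathbf R]\le\E_0[\mathcal L-1-\log\mathcal L\mid\mathbf R]\le h^2p .
\end{equation}
The divergence of the states and rewards together is $\E_0[\mathcal L-1-\log\mathcal L]\le h^2p$. Runs that are not long have the same law in both models.

\textbf{Information in the transcript.} In Setting~\ref{s:state}, the analyst sees all rewards and then opens runs one at a time. Given $\mathcal G$ and all rewards, the states of distinct runs are independent in both models. The choice of the next run is determined by what has already been seen, so it does not change the conditional law of an unopened run. The chain rule, with \eqref{e:kl1} and \eqref{e:kl2}, bounds the divergence of the transcripts given $\mathcal G$ by
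\[
h^2p^2M+h^2p\,\E_0[M'\mid\mathcal G].
\]
In Setting~\ref{s:joint} the same argument applies without the first term, since each opened long run contributes at most $h^2p$ in total.

Let $\chi=1$ in Setting~\ref{s:state} and $\chi=0$ in Setting~\ref{s:joint}. Put
\[
I=\chi\,p^2n\kappa^{-k}+pb,\qquad h^2=\frac1{1+8I}.
\]
By the inequalities of Pinsker and Jensen, the total variation distance between the two transcript laws is at most
\begin{equation}\label{e:tv}
P(\mathcal E^c)+\sqrt{h^2I/2}\le\tfrac18+\tfrac14=\tfrac38 .
\end{equation}
For two laws at total variation distance $v$ whose parameters differ by $d$, Le Cam's bound gives maximum squared risk at least $d^2(1-v)/4$. The risk here is therefore $\gtrsim h^2\rho^{2k}/L^2$.

\textbf{Choice of $k$.} For $x\in[n^{-1/(1+\theta)},1]$, take $k=\max\{1,\lceil\log x/\log\rho\rceil\}\le J_n$. Then $\rho x\le\rho^k\le x$, $\kappa^{-k}\le x^\theta$ and $p\lesssim x$. We obtain
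\begin{align}
\mathcal R_{\opt}&\gtrsim\frac1{\log^2n}\cdot\frac{x^2}{1+\chi nx^{2+\theta}+\min\{Bx,nx^{1+\theta}\}},\label{e:lo}\\
\mathcal R_{\pas}&\gtrsim\frac1{\log^3n}\cdot\frac{x^2}{1+\chi nx^{2+\theta}+Bx^{1+\theta}}.\label{e:lp}
\end{align}
In each row below, $x$ lies in the permitted range, and the second fraction in the indicated bound is at least one third of the last entry.
\begin{center}
\begin{tabular}{@{}lllll@{}}
\toprule
Bound & Setting & Budget & $x$ & Rate\\
\midrule
\eqref{e:lo} & both & any & $n^{-1/(1+\theta)}$ & $n^{-2/(1+\theta)}$\\
\eqref{e:lo} & \ref{s:state} & $B\le n^{1/(2+\theta)}$ & $n^{-1/(2+\theta)}$ & $n^{-2/(2+\theta)}$\\
\eqref{e:lo} & \ref{s:state} & $B\ge n^{1/(2+\theta)}$ & $(B/n)^{1/(1+\theta)}$ & $(nB^\theta)^{-1/(1+\theta)}$\\
\eqref{e:lp} & \ref{s:state} & $B\le n^{(1+\theta)/(2+\theta)}$ & $n^{-1/(2+\theta)}$ & $n^{-2/(2+\theta)}$\\
\eqref{e:lp} & \ref{s:state} & $B\ge n^{(1+\theta)/(2+\theta)}$ & $B/n$ & $n^{\theta-1}B^{-\theta}$\\
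\eqref{e:lp} & \ref{s:state} & $B\ge n^{(1+\theta)/(2+\theta)}$ & $B^{-1/(1+\theta)}$ & $B^{-2/(1+\theta)}$\\
\eqref{e:lp} & \ref{s:joint} & any & $B^{-1/(1+\theta)}$ & $B^{-2/(1+\theta)}$\\
both & \ref{s:joint} & any & $1$ & $B^{-1}$\\
\bottomrule
\end{tabular}
\end{center}
Taking the largest applicable entry gives $\psi_{\opt}$ and $\psi_{\pas}$, up to a factor of two.
\end{proof}

\subsection{Proof of Proposition~\ref{p:large}}

\begin{proof}
Use the two models of Appendix~\ref{app:lower} with $a=0$ and $x=n^{-1/(2+\theta)}$, and choose $h$ as for $b=0$. Then $h\asymp1$. By \eqref{e:tv}, the laws of the always-observed data are at total variation distance at most $3/8$.

Attach to the state at every stage an independent tag, uniform on $\{1,\dots,4B^2\}$. Rename the resulting $4B^2(k+1)\le m$ states by a permutation that is unknown to the analyst. For every permutation, both assumptions still hold and the value is unchanged. Give the permutation the uniform prior.

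We may assume that no stage is labeled twice, and we may draw each tag at the moment its stage is labeled. With probability at least $1-\binom B2/(4B^2)\ge7/8$, no tag repeats. Until a tag repeats, each answer is uniform over the names not yet seen, independently of the always-observed data. In each model, the transcript is therefore within $1/8$ of one that can be simulated from the always-observed data alone.

The two mixture laws are thus at distance at most $5/8$. Their values differ by $\Delta\rho^k\asymp n^{-1/(2+\theta)}/\log n$, and Le Cam's bound completes the proof.
\end{proof}

\end{document}
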